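# The computational restricted isometry threshold for signal recovery with tight frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition $\delta_{tk}<\sqrt{(t-1)/t}$ is sharp for $l_1$-analysis. We ask which condition is sharp for all polynomial-time methods. Call a measurement matrix normalised if it preserves the length of each frame vector. For every $t$ above an absolute constant, we give a polynomial-time decoder that stably recovers signals with nearly sparse analysis coefficients in any tight frame. It works when $\delta_{tk}<1-1/(2t)$ for normalised matrices, and when $\delta_{tk}<1-1/(2t)-C_0t^{-3}$ for arbitrary matrices, with a fixed margin in each case. Assume that negatively spiked sparse principal component analysis with a nonnegative sparse direction is hard. Then the first bound is exact, and the second is exact up to the absolute constant $C_0$. Under the same hypothesis, for every $t\ge2$, we find the exact threshold for normalised matrices in terms of separate lower and upper isometry bounds, provided the lower bound is at least $1/(2t-1)$.

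2010 *Mathematics subject classification*: primary 94A12; secondary 68Q17.

*Keywords and phrases*: compressed sensing, $l_1$-analysis, $D$-restricted isometry property, tight frames, computational threshold.

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $f\in\mathbb R^n$ from measurements $y\in\mathbb R^m$ with $\|y-Af\|_2\le\epsilon$, where the matrix $A$ is known and $m\ll n$. Many signals become sparse only after expansion in a redundant system. Let $D\in\mathbb R^{n\times d}$, with columns $g_1,\dots,g_d$, be a tight frame, so that $DD^*=I$. When $D^*f$ is nearly sparse, Candès *et al.* [8] recover $f$ by $l_1$-analysis:

$$\hat f=\operatorname*{argmin}_{\tilde f\in\mathbb R^n}\|D^*\tilde f\|_1\quad\text{subject to }\|A\tilde f-y\|_2\le\epsilon. \tag{1.1}$$

Write $x_{[k]}$ for a best $k$-term approximation of $x$, and put $\sigma_k(x)=\|x-x_{[k]}\|_1$. Recovery is called stable if

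$$\|\hat f-f\|_2\le C\Big(\epsilon+\frac{\sigma_k(D^*f)}{\sqrt k}\Big). \tag{1.2}$$

The usual hypothesis on $A$ is the restricted isometry property (RIP) of [9], adapted to $D$ as in [8].

**Definition 1.1 ($D$-RIP).** Let $0<\alpha<1<\beta$. The matrix $A$ has *bounds $(\alpha,\beta)$ of order $tk$* if

$$\alpha\|Dv\|_2^2\le\|ADv\|_2^2\le\beta\|Dv\|_2^2$$

for all $\lceil tk\rceil$-sparse $v$. We write $\delta_{tk}\le\delta$ if it has bounds $(1-\delta,1+\delta)$. We call $A$ *normalised* if $\|Ag_i\|_2=\|g_i\|_2$ for all $i$. For $D=I$, this says that $A$ has unit columns.

For $D=I$, Candès [7] proved (1.2) under $\delta_{2k}<\sqrt2-1$, and Davies and Gribonval [10] showed that no bound above $1/\sqrt2$ is possible. Cai and Zhang [6] found the sharp condition for every $t\ge4/3$:

$$\delta_{tk}<\sqrt{\frac{t-1}{t}}=1-\frac1{2t}-\frac1{8t^2}+O(t^{-3}). \tag{1.3}$$

Wu and Li [16] carried this condition over to tight frames.

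The examples showing that (1.3) is sharp defeat the particular program (1.1). The information in the measurements is not the obstacle, since $\delta_{2k}<1$ already determines a $k$-sparse signal. What one would like to know is how much isometry any feasible method needs.

**Definition 1.2.** An *efficient decoder* for a class of matrices is an algorithm with the following properties. It runs in time polynomial in the length of the rational input $(A,D,y,k,\epsilon)$, where $\epsilon>0$. Its output satisfies (1.2) whenever $A$ is in the class and $\|y-Af\|_2\le\epsilon$. A randomised decoder must do so with probability at least $2/3$. The constant $C$ and the polynomial may depend on the fixed parameters $t,\alpha,\beta$.

Our lower bounds use the following hypothesis. Our recovery theorems are unconditional.

**Hypothesis 1.3.** Fix any $\theta\in(0,1)$. Let $d=k^3$, and let $T$ be a uniformly random $k$-subset of $\{1,\dots,d\}$. Draw $\lceil k^{3/2}\rceil$ independent samples from $N(0,I-\theta\mathbf 1_T\mathbf 1_T^*/k)$. No randomised polynomial-time algorithm, given these samples, finds a $k$-set containing half of $T$ with probability at least $1/2$ for all large $k$.

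This is the conjectured hardness of negatively spiked sparse principal component analysis. Versions of it, most with random signs in the spike, appear in [4, 5, 11, 14]. Remark 3.4(b) checks that the usual low-degree evidence applies to this version. Those papers obtain lower bounds for RIP certification, sparse regression and related problems. Lin, Mirrokni and Woodruff [15] obtain one for sparse least squares from a small-set expansion hypothesis. None of these results locates a restricted isometry threshold for recovery.

The aim of this paper is to locate that threshold by matching upper and lower bounds. The results are summarised below, where $t_0$ and $C_0$ are absolute constants.

| Class of matrices | Range | An efficient decoder exists if | None exists, under Hypothesis 1.3, if |
|---|---|---|---|
| normalised, $\delta_{tk}\le\delta$ | $t>t_0$ | $\delta<1-\frac1{2t}$ | $\delta>1-\frac1{2t}$ |
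| arbitrary, $\delta_{tk}\le\delta$ | $t>t_0$ | $\delta<1-\frac1{2t}-\frac{C_0}{t^3}$ | $\delta>1-\frac1{2t}-\frac1{32t^3}$ |
| normalised, bounds $(\alpha,\beta)$ | $t\ge2,\ \alpha\ge\frac1{2t-1}$ | $t\alpha(\beta-\alpha)>\beta-1$ | $t\alpha(\beta-\alpha)<\beta-1$ |

The decoders work for every tight frame, and the lower bounds hold already for $D=I$. In the third row the decoder is (1.1) itself when $k$ is large.

The first two rows need a different decoder. We show that the error of an approximate $l_1$ solution is concentrated on $O(k)$ identifiable coordinates. If the off-diagonal part of the Gram matrix has few strongly negative directions there, we can guess a direction that reduces the error. If it has many, a Gaussian perturbation of two test vectors contradicts the RIP.

Section 2 proves the lemmas, and Section 3 contains the main results.

Throughout, $t\ge2$ and $s=\lceil tk\rceil\le d$. For an index set $S$, we write $v_S$ for the restriction of a vector and $M_S$ for a principal submatrix. Vectors on $S$ are extended by zero. We put $M[v]=\langle Mv,v\rangle$ and $0/0=0$.

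## 2. Some useful lemmas

The first lemma removes the frame by the familiar device of adjoining its Naimark complement.

**Lemma 2.1.** *Suppose that $A$ has bounds $(\alpha,\beta)$ of order $tk$, and let*

$$B=\begin{pmatrix}AD\\ I-D^*D\end{pmatrix}.$$

*Then $BD^*f=(Af,0)$, and*

$$\alpha\|v\|_2^2\le\|Bv\|_2^2\le\beta\|v\|_2^2\quad\text{for all $s$-sparse }v, \tag{2.1}$$

$$\|Bv\|_2\le\sqrt\beta\,\big(\|v\|_2+\|v\|_1/\sqrt k\big)\quad\text{for all }v. \tag{2.2}$$

*If $A$ is normalised, then $B$ has unit columns.*

*Proof.* Since $D^*D$ is the orthogonal projection onto the range of $D^*$,

$$\|Bv\|_2^2=\|ADv\|_2^2+\big(\|v\|_2^2-\|Dv\|_2^2\big),$$

and the bracket is nonnegative. This gives every assertion except (2.2). For (2.2), split $v$ into blocks of $k$ entries in decreasing order of magnitude. The $l_2$-norm of each block after the first is at most $k^{-1/2}$ times the $l_1$-norm of the preceding block. □

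In the rest of this section, $B$ is any matrix satisfying (2.1), and hence (2.2). Put

$$\lambda_i=(B^*B)_{ii}\in[\alpha,\beta],\qquad H=B^*B-\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

The next lemma replaces the convex sparse decomposition of [6, 16] by independent sampling, in the manner of Maurey's empirical method.

**Lemma 2.2.** *Let $p\in[0,1]^d$ and $\pi=\sum_ip_i$, and suppose that $v_i=0$ whenever $p_i=0$. Then*

$$-\Theta\sum_i(\lambda_i-\alpha)\frac{v_i^2}{p_i}\le H[v]\le\Theta\sum_i(\beta-\lambda_i)\frac{v_i^2}{p_i},\qquad \Theta=1+\frac{(\pi+1-s)_++\sqrt\pi}{s-1}.$$

*Proof.* If $w$ is $s$-sparse, then $H[w]\le\sum_i(\beta-\lambda_i)w_i^2$. If $w$ is supported on $N>s$ indices, average this inequality over the restrictions of $w$ to $s$ of them. As $H$ has zero diagonal, in either case

$$H[w]\le\max\Big\{1,\frac{N-1}{s-1}\Big\}\sum_i(\beta-\lambda_i)w_i^2.$$

Take independent Bernoulli variables $b_i$ with means $p_i$. Put $w_i=b_iv_i/p_i$ and $N=\sum_ib_i$. Then $\mathbb EH[w]=H[v]$. Conditionally on $b_i=1$, both the mean and the variance of $N-1$ are at most $\pi$. The conditional mean of the maximum is therefore at most $\Theta$. Taking expectations proves the upper bound. The same argument for $-H$, with weights $\lambda_i-\alpha$, proves the lower bound. □

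Let $0<\eta<1$. Call a pair $(h,T)$ *$\eta$-critical* if

$$|T|=k\ge1/\eta,\quad\|h\|_2^2\le3k,\quad\|h_{T^c}\|_1\le(1+\eta)k,\quad\|Bh\|_2\le\eta\sqrt k.$$

In the recovery proofs, $o(1)$ tends to zero as $\eta\to0$ with $t,\alpha,\beta$ fixed, uniformly in everything else.

For $i\notin T$ put $P_i=t|h_i|$, and let $\nu$ be the measure on $T^c$ with masses $|h_i|/k$. Its total mass is at most $1+\eta$. A *splitting* assigns numbers $\mu_i\in[0,1]$ and $r_i,r_i'\in[1/2,2]$ to each $i\notin T$, subject to

$$\int r\,d\nu=\int r'\,d\nu=\nu(T^c).$$

Its *cost* is the function

$$F_i=(\lambda_i-\alpha)\mu_i^2\max\Big\{P_i,\frac{t}{(t-1)r_i}\Big\}+(\beta-\lambda_i)(1-\mu_i)^2\max\Big\{P_i,\frac1{r_i'}\Big\}-\lambda_i(2\mu_i-1)P_i.$$

As in [6], we apply the lower isometry bound to one vector and the upper bound to another.

**Lemma 2.3.** *For every $\eta$-critical pair and every splitting,*

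$$t\alpha\,\frac{\|h_T\|_2^2}{k}\le\int F\,d\nu+o(1). \tag{2.3}$$

*Proof.* On $T$ put $u_i=h_i$, $v_i=0$, $p_i=1$ and $p_i'=0$. Off $T$ put

$$u_i=\mu_ih_i,\quad v_i=(1-\mu_i)h_i,\quad p_i=\min\{1,(t-1)r_i|h_i|\},\quad p_i'=\min\{1,tr_i'|h_i|\}.$$

Both $\sum p_i$ and $\sum p_i'$ are at most $(1+\eta)s$. Both $\sum u_i^2/p_i$ and $\sum v_i^2/p_i'$ are at most $\|h\|_2^2+2\|h_{T^c}\|_1=O(k)$. Lemma 2.2 gives

$$H[v]-H[u]\le\sum_i(\lambda_i-\alpha)\frac{u_i^2}{p_i}+\sum_i(\beta-\lambda_i)\frac{v_i^2}{p_i'}+o(k). \tag{2.4}$$

Since $u+v=h$,

$$H[v]-H[u]=\langle Bh,B(v-u)\rangle+\sum_i\lambda_i(u_i^2-v_i^2).$$

The inner product is $o(k)$ by (2.2), because $|v_i-u_i|\le|h_i|$. Substitute this into (2.4), move the terms indexed by $T$ to the left and the others to the right, and multiply by $t/k$. □

The following dichotomy is related to subspace enumeration for graphs of low threshold rank [1].

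**Lemma 2.4.** *Let $M\succeq-2I$ be a symmetric $N\times N$ matrix. In polynomial time one can find an index set $R$ with the following properties.*

(i) *The matrix $M_R$ has at most $24/\eta$ eigenvalues below $-5/8$.*

(ii) *There is a matrix $\Sigma$ with $0\preceq\Sigma\preceq\eta NI$, with $\Sigma_{ii}\le1$ for all $i$, and with $\operatorname{tr}(M\Sigma)\le1-(N-|R|)/2$.*

*Proof.* For diagonal $\Lambda\succeq0$ consider the convex function

$$\Phi(\Lambda)=\operatorname{tr}\Lambda+\eta N\operatorname{tr}(M+\Lambda)_-=\max_{0\preceq\Sigma\preceq\eta NI}\big[\operatorname{tr}\Lambda-\operatorname{tr}((M+\Lambda)\Sigma)\big],$$

where the subscript denotes the negative part. By the minimax theorem, $\min\Phi$ is the maximum of $-\operatorname{tr}(M\Sigma)$ over matrices with $0\preceq\Sigma\preceq\eta NI$ and $\Sigma_{ii}\le1$.

Use semidefinite programming to find $\Lambda$ with $\Phi(\Lambda)\le\min\Phi+1$, and put $R=\{i:\Lambda_{ii}\le1/2\}$. Then $\Phi(\Lambda)\ge(N-|R|)/2$, which proves (ii).

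Also $\Phi(\Lambda)\le\Phi(2I)+1\le3N$. Hence $M+\Lambda$ has at most $24/\eta$ eigenvalues below $-1/8$. Eigenvalue interlacing and $\Lambda_R\preceq I/2$ give (i). □

Now let $(\alpha,\beta)=(1-\delta,1+\delta)$, so that $H\succeq-2I$. To each $z\in\mathbb R^d$ we attach a list $W(z)$ of unit vectors. Consider every nonempty set of the form

$$S=\{i:a\le|z_i|\le b,\ \lambda_i\ge3/4\},\qquad 0<a\le b. \tag{2.5}$$

Apply Lemma 2.4 to $H_S$ to obtain $R\subset S$. If $R$ is nonempty, add the following vectors to $W(z)$:

- the vector $(\operatorname{sgn}z)_R/\sqrt{|R|}$;
- orthonormal eigenvectors of $H_R$ for all its eigenvalues below $-5/8$.

There are at most $d^2$ sets (2.5), so the list can be computed in polynomial time. The central lemma says that it contains a direction correlated with the unknown error.

**Lemma 2.5.** *There are absolute constants $C_0$ and $t_0$ with the following property. Let $t\ge t_0$, and assume one of these conditions:*

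(I) *all $\lambda_i=1$ and $\delta<1-1/(2t)$;*

(II) *$\delta<1-1/(2t)-C_0t^{-3}$.*

*Then there is $\eta=\eta(t,\delta)\in(0,1)$ such that the following holds. If $k\ge1/\eta$, $x$ is $k$-sparse, and $h=z-x\ne0$ satisfies*

$$\|Bh\|_2\le\eta\|h\|_2,\qquad\|z\|_1\le\|x\|_1+\eta\sqrt k\,\|h\|_2, \tag{2.6}$$

*then $|\langle w,h\rangle|\ge\eta\|h\|_2$ for some $w\in W(z)$.*

*Proof.* We choose $C_0$ large, then $t_0\ge C_0$ large, and finally $\eta$ small. In this proof, $C$ and the constants in $O(\cdot)$ are absolute and independent of $C_0$. Suppose that the conclusion fails.

By changing the signs of coordinates and rescaling, assume that $z\ge0$ and $\|h\|_2^2=k$. Let $T$ be a $k$-set containing the support of $x$. Then $h_i=z_i$ off $T$. By (2.6), $\|h_{T^c}\|_1\le\|h_T\|_1+\eta k$, so $(h,T)$ is $\eta$-critical. Since $\int P\,d\nu=t\|h_{T^c}\|_2^2/k$, inequality (2.3) becomes

$$t\alpha\le\int(F+\alpha P)\,d\nu+o(1). \tag{2.7}$$

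We may increase $\delta$. In case (I), assume $1/2<t\alpha\le1/2+t^{-2}$. In case (II), assume $t\alpha=1/2+C_0t^{-2}$. In both cases $\alpha=O(1/t)$ and $\beta=2-\alpha$.

*Step 1: a splitting for which (2.7) is nearly an equality.* Put

$$\mu=\frac{t-1}{2t-1}\ \text{ in case (I)},\qquad\mu=\frac{\sqrt{t-1}}{\sqrt t+\sqrt{t-1}}\ \text{ in case (II)}.$$

Then $\mu=1/2+O(1/t)$, and the number

$$F_0=(\lambda_i-\alpha)\mu^2\frac t{t-1}+(\beta-\lambda_i)(1-\mu)^2$$

does not depend on $i$. In case (I), $F_0=t\delta/(2t-1)<1/2$. In case (II),

$$F_0=\frac{2t\delta}{(\sqrt t+\sqrt{t-1})^2}\le\frac{2t-1}{4t-2-1/t}\le\frac12+t^{-2}.$$

In both cases $F_0=1/2+O(1/t)$ and $\gamma:=t\alpha-F_0>0$. In case (II), moreover, $\gamma\ge(C_0-1)t^{-2}$.

Define

$$U=\{i\notin T:P_i\le0.9,\ \lambda_i\ge3/4\},\qquad L=\nu(U),\qquad\kappa=\int_UP\,d\nu.$$

The *basic splitting* has $r_i=r_i'=1$ and the following values of $\mu_i$.

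- On $U$, take $\mu_i=\mu$. Then $F_i+\alpha P_i=F_0+O(P_i/t)$.
- If $P_i>0.9$, take $\mu_i=1$. Then $F_i+\alpha P_i\le2\big(t/(t-1)-0.9\big)\le1/4$.
- If $P_i\le0.9$ and $\lambda_i<3/4$, take $\mu_i=5/8$. Then $F_i+\alpha P_i\le(18+16\lambda_i)/64+O(1/t)\le15/32+O(1/t)$.

Thus $F_i+\alpha P_i\le F_0-1/40$ off $U$.

Call $\Delta$ a *saving* if (2.7), for the basic splitting, remains true after $\Delta$ is subtracted from its right side. Every saving satisfies

$$\gamma+\frac{1-L}{40}+\Delta\le\frac{C\kappa}{t}+o(1).$$

First take $\Delta=0$ and recall that $L\le1+\eta$. For small $\eta$ this gives $\gamma\le C\kappa/t$, so the $o(1)$ term can be absorbed. Therefore

$$\kappa\ge t\gamma/C,\qquad|1-L|\le C/t,\qquad\Delta\le C\kappa/t\ \text{ for every saving }\Delta. \tag{2.8}$$

In particular, $\kappa\le1$ is bounded below independently of $\eta$.

*Step 2: the tail has nearly constant height.* Let $e$ be a function on $U$ with $|e|\le1/100$ and $\int_Ue\,d\nu=0$. We use it to alter the basic splitting on $U$. In both alterations below, each maximum in the cost is attained by its second argument. A bar denotes the $\nu$-average over $U$.

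In case (I), take

$$\mu_i=\mu+e_i,\qquad r_i=\mu_i/\mu,\qquad r_i'=(1-\mu_i)/(1-\mu).$$

Because $\mu t/(t-1)=1-\mu$, the first two terms of the cost still sum to $F_0$. Hence $2\int_UeP\,d\nu$ is a saving. Choose $e=(\phi-\bar\phi)/200$, where $\phi=\operatorname{sgn}(P-\bar P)$. By (2.8),

$$\int_U|P-\bar P|\,d\nu\le C\kappa/t.$$

In case (II), take

$$\mu_i=\mu+a_ie_i,\qquad r_i=1+e_i,\qquad r_i'=1-e_i,\qquad\text{where }a_i=\frac1{4(1-P_i)}.$$

The second derivative of $F_i$ with respect to $e_i$ is bounded. Up to an error $O(1/t)$, its first derivative at $e_i=0$ is

$$\lambda_i(a_i-\tfrac14)-(2-\lambda_i)(a_i-\tfrac14)-2\lambda_ia_iP_i=-\frac{P_i}{2(1-P_i)}=:-\psi_i.$$

Here we used $a_i-1/4=a_iP_i$. Hence $\int_U(e\psi-Ce^2)\,d\nu-Ct^{-2}$ is a saving. Choose $e$ to be a small absolute multiple of $\psi-\bar\psi$. Since $|P_i-P_j|\le2|\psi_i-\psi_j|$, (2.8) gives

$$\int_U(P-\bar P)^2d\nu\le4\int_U(\psi-\bar\psi)^2d\nu\le C(\kappa/t+t^{-2})\le C\kappa^2/C_0.$$

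The last inequality uses $\kappa\ge(C_0-1)/(Ct)$.

We have $\bar P=\kappa/L$ and $t\ge C_0$. So in both cases

$$\int_U|P-\kappa|\,d\nu\le C\kappa/\sqrt{C_0}.$$

Consider the set

$$S=\{i:\kappa/2\le tz_i\le\min(2\kappa,0.9),\ \lambda_i\ge3/4\},$$

which has the form (2.5) and satisfies $S\setminus T\subset U$. Markov's inequality gives $\nu(S\setminus T)\ge1-C/\sqrt{C_0}$. Each point of $S\setminus T$ has mass between $\kappa/(2tk)$ and $2\kappa/(tk)$. Consequently,

$$\frac{tk}{4\kappa}\le|S|\le\frac{4tk}{\kappa},\qquad|S\cap T|\le k\le\frac{4|S|}t. \tag{2.9}$$

*Step 3: the matrix $H_S$ has many negative directions.* Let $R\subset S$ be the set used in the construction of $W(z)$. We claim that $|S\setminus R|\ge c_1|S|$ for a small absolute constant $c_1>0$.

Otherwise $\nu(R\setminus T)\ge1-\zeta$, where $\zeta=8c_1+C/\sqrt{C_0}$. Since $\mathbf 1_R/\sqrt{|R|}\in W(z)$,

$$\Big|\sum_{i\in R}h_i\Big|\le\eta\sqrt{k|R|}=o(k).$$

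As $h\ge0$ off $T$, it follows that $\|h_{R\cap T}\|_1\ge(1-\zeta-o(1))k$. By the Cauchy–Schwarz inequality, $\|h_R\|_2^2\ge(1-3\zeta)k$. Therefore

$$\|h_{R^c}\|_2^2\le3\zeta k,\qquad\|h_{R^c}\|_1\le(\sqrt{3\zeta}+\zeta+\eta)k.$$

By (2.2) and (2.6),

$$\|Bh_R\|_2\le\|Bh\|_2+\|Bh_{R^c}\|_2\le C\sqrt{\zeta k}.$$

On the other hand, the eigenvectors of $H_R$ with eigenvalues below $-5/8$ belong to $W(z)$. The projection of $h_R$ onto their span therefore has squared norm at most $24\eta k$. Since $\lambda_i\ge3/4$ on $R$,

$$\|Bh_R\|_2^2\ge\Big(\frac34-\frac58\Big)\|h_R\|_2^2-48\eta k\ge\Big(\frac{1-3\zeta}8-48\eta\Big)k.$$

These two bounds are incompatible when $c_1$ is small and $C_0$ is large. This proves the claim.

Lemma 2.4(ii) now provides a centred Gaussian vector $\xi$ on $S$ whose covariance $\Sigma$ satisfies

$$\Sigma_{ii}\le1,\qquad\|\Sigma\|\le\eta|S|,\qquad\mathbb EH[\xi]\le-c_1|S|/3. \tag{2.10}$$

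*Step 4: a saving that is too large.* Let $u,v,p,p'$ be as in the proof of Lemma 2.3, for the basic splitting. Put $\chi_i=|\xi_i|-\mathbb E|\xi_i|$ on $S\setminus T$, and $\chi_i=0$ elsewhere. Let $\omega=c_2\kappa/t$, where $c_2\le1/5$ is a small absolute constant, and define

$$\tilde u=u+\omega(\xi+\chi),\qquad\tilde v=v+\omega\chi.$$

On $S\setminus T$ we have $u_i,v_i\ge\kappa/(5t)\ge\omega$, so $\tilde u_i,\tilde v_i\ge0$ there. The symmetry $\xi\mapsto-\xi$ gives $\mathbb E\xi_i\chi_j=0$. The terms $\mathbb EH[\chi]$ cancel, and hence

$$\mathbb E\big(H[\tilde v]-H[\tilde u]\big)\ge H[v]-H[u]+c_1\omega^2|S|/3. \tag{2.11}$$

On $S\setminus T$ replace the sampling probabilities by

$$\tilde p_i=\min\{1,p_i\tilde u_i/u_i\},\qquad\tilde p_i'=\min\{1,p_i'\tilde v_i/v_i\},$$

and leave them unchanged elsewhere. For $i\in S\setminus T$ we have $p_i\le0.9$, so

$$\frac{\tilde u_i^2}{\tilde p_i}\le\frac{u_i\tilde u_i}{p_i}+\tilde u_i^2\,\mathbf 1\{\tilde u_i>10u_i/9\}\le\frac{u_i\tilde u_i}{p_i}+C\frac{(\tilde u_i-u_i)^4}{u_i^2}.$$

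The expectation is at most $u_i^2/p_i+Cc_2^2\omega^2$. The same estimate holds for $\tilde v_i$. On $S\cap T$ we have $\mathbb E\tilde u_i^2\le u_i^2+\omega^2$ and $\tilde v_i=0$. By (2.9), the two sums on the right of (2.4) therefore increase in expectation by at most

$$C(c_2^2+1/t)\,\omega^2|S|. \tag{2.12}$$

It remains to control the factor $\Theta$ in Lemma 2.2. We have $\mathbb E\sum\tilde p_i\le\sum p_i\le(1+\eta)s$. Each altered $\tilde p_i$ is a $2$-Lipschitz function of $\xi_i$. The Gaussian Poincaré inequality, (2.9) and (2.10) give

$$\operatorname{Var}\Big(\sum_i\tilde p_i\Big)\le4|S|\,\|\Sigma\|\le4\eta|S|^2=o(k^2).$$

Thus $\Theta-1$ is $o(1)$ in $L^2$. By the triangle inequality and the boundedness of Gaussian moments, $\sum\tilde u_i^2/\tilde p_i$ has $L^2$-norm $O(k)$. The same statements hold for $\tilde v$ and $\tilde p'$. Replacing $\Theta$ by $1$ therefore costs only $o(k)$ in expectation.

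Apply Lemma 2.2 to $\tilde u$ and $\tilde v$, take expectations, and use (2.11) and (2.12). If $c_2$ is small and $t$ is large, then (2.4) holds with $c_1\omega^2|S|/6$ subtracted from its right side. This gives the saving

$$\Delta=\frac tk\cdot\frac{c_1\omega^2|S|}{6}\ge\frac{c_1c_2^2}{24}\,\kappa.$$

For $t\ge t_0$ this contradicts (2.8). □

## 3. Main results

We begin with the decoder. Its search is an energy decrement argument, like that of the weak regularity lemma [12].

**Theorem 3.1.** *Let $C_0$ and $t_0$ be the absolute constants of Lemma 2.5, and fix $t>t_0$ and $\delta\in(0,1)$. Each of the following classes has a deterministic efficient decoder, valid for every tight frame $D$:*

(a) *normalised matrices with $\delta_{tk}\le\delta$, provided that $\delta<1-\dfrac1{2t}$;*

(b) *all matrices with $\delta_{tk}\le\delta$, provided that $\delta<1-\dfrac1{2t}-\dfrac{C_0}{t^3}$.*

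*Proof.* Let $B$ be as in Lemma 2.1, and put $b=(y,0)$. Since $\|D\hat x-f\|_2\le\|\hat x-D^*f\|_2$, it is enough to approximate $D^*f$.

First suppose that $x$ is $k$-sparse and $k\ge1/\eta$, with $\eta$ as in Lemma 2.5. Put $\epsilon'=\|Bx-b\|_2$. The decoder need not know $\epsilon'$. Given a $k$-sparse vector $x_0$ with residual $\rho=\|Bx_0-b\|_2>0$, we describe a *phase* that halves the residual whenever $\epsilon'\le\zeta\rho$, where $\zeta=\eta/40$.

Under this assumption, (2.1) gives

$$\|x-x_0\|_2\le2\rho/\sqrt\alpha,\qquad\big|\|x\|_1-\|x_0\|_1\big|\le3\rho\sqrt{k/\alpha}.$$

By trying a bounded number of values, we may therefore assume that we know a number $\ell$ with $\|x\|_1\le\ell\le\|x\|_1+\zeta\rho\sqrt k$. The convex set

$$K=\{z:\|Bz-b\|_2\le\zeta\rho,\ \|z\|_1\le\ell\}$$

contains $x$. Let $\Pi$ be the Euclidean projection onto $K$.

Build a tree of depth $\lceil1600/(\alpha\eta^2)\rceil$ with root $\Pi x_0$. The children of a node $z$ are

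$$\Pi\Big(z\pm\frac{\eta\rho}{20}w\Big),\qquad w\in W(z).$$

The depth is a constant, so the tree has polynomial size.

If a node satisfies $\|z-x\|_2\ge\rho/20$, then (2.6) holds. Projection onto $K$ does not increase the distance to $x$. By Lemma 2.5, some child $z'$ therefore satisfies

$$\|z'-x\|_2^2\le\|z-x\|_2^2-(\eta\rho/20)^2.$$

The squared distance at the root is at most $4\rho^2/\alpha$. Hence some node has $\|z-x\|_2<\rho/20$. For that node, $\|z_{[k]}-x\|_2\le\rho/10$ and

$$\|Bz_{[k]}-b\|_2\le\sqrt2\rho/10+\zeta\rho<\rho/2.$$

The phase returns the vector $z_{[k]}$ of least residual among all nodes and all values of $\ell$ tried.

Start from $x_0=0$. Repeat the phase until the residual is at most $\epsilon$ or a phase fails to halve it. The number of phases is at most $1+\log_2(2+\|b\|_2/\epsilon)$. The final residual is at most $\max\{\epsilon,\epsilon'/\zeta\}$. By (2.1), the final vector $\hat x$ satisfies

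$$\|\hat x-x\|_2\le C(\epsilon+\epsilon'), \tag{3.1}$$

where $C$ depends only on $t$ and $\delta$.

Each step makes progress by a fixed multiple of $\rho^2$. It is therefore enough to compute the projections and eigenvectors to polynomially many bits, which takes polynomial time (see [13]).

Now consider a general signal. The conditions on $t$ and $\delta$ are strict, so they also hold for $t'=t/(1+\tau)$ with some fixed $\tau>0$. For large $k$, run the algorithm with parameters $t'$ and $k'=\lfloor(1+\tau)k\rfloor$, and apply (3.1) to $x=(D^*f)_{[k']}$. We have

$$\|D^*f-x\|_1\le\sigma_k(D^*f),\qquad\|D^*f-x\|_2\le\frac{\sigma_k(D^*f)}{\sqrt{k'-k}}.$$

By (2.2), $\epsilon'\le\epsilon+C\sigma_k(D^*f)/\sqrt k$, and (1.2) follows.

Finally, if $k$ is bounded, minimise $\|B\hat x-b\|_2$ over all supports of size $k$. This takes polynomial time. By (2.1) and (2.2), the error is at most $C(\epsilon+\sigma_k(D^*f))$, which gives (1.2) for bounded $k$. □

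For normalised matrices, Lemma 2.3 also gives conditions for $l_1$-analysis itself, at every order $t\ge2$.

**Theorem 3.2.** *Let $t\ge2$, let $D$ be a tight frame, and let $A$ be normalised with bounds $(\alpha,\beta)$ of order $tk$. Assume one of the following conditions:*

(a) *$\alpha\ge\dfrac1{2t-1}$ and $t\alpha(\beta-\alpha)>\beta-1$;*

(b) *$(\alpha,\beta)=(1-\delta,1+\delta)$ with $\delta<\dfrac{4t(t-1)}{4t^2-2t-1}$.*

*Then there are $k_0$ and $C$, depending only on $t,\alpha,\beta$, such that every solution of (1.1) satisfies (1.2) when $k\ge k_0$. In particular, these classes have efficient decoders.*

*Proof.* We first find $\mu\in[1/2,1]$ with

$$\alpha_0:=\frac{(1-\alpha)\mu^2}{t-1}+\frac{(\beta-1)(1-\mu)^2}{t}<\alpha.$$

In case (b), take $\mu=1/2$. In case (a), the condition can be written as

$$(\beta-1)(1-t\alpha)<t\alpha(1-\alpha).$$

If $t\alpha\ge1$, replace $\alpha$ by a number slightly below $1/t$, which preserves (a). Then take $\mu=(t-1)\alpha/(1-\alpha)\in[1/2,1)$. The first term of $\alpha_0$ equals $\alpha\mu$, and the second is less than $\alpha(1-\mu)$. In both cases we also have $\alpha>t^{-2}$.

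Consider an $\eta$-critical pair with $\|h_T\|_2^2=k$, and take $r_i=r_i'=1$. If $P_i\le1$, take $\mu_i=\mu$, which gives $F_i\le t\alpha_0$. If $P_i>1$, take $\mu_i=1$, which gives

$$F_i\le\frac{(1-t\alpha)_+}{t-1}<t\alpha.$$

Thus the cost is bounded by a fixed nonnegative number below $t\alpha$. By Lemma 2.3, no such pair exists once $\eta$ is small. Fix such an $\eta$ and put $k_0=1/\eta$.

Let $h=D^*(\hat f-f)$, let $T$ index its $k$ largest entries in magnitude, and write $\sigma=\sigma_k(D^*f)$. Feasibility and optimality in (1.1) give

$$\|Bh\|_2\le2\epsilon,\qquad\|h_{T^c}\|_1\le\|h_T\|_1+2\sigma.$$

The second inequality is first obtained for the $k$ largest entries of $D^*f$, and it persists when that set is replaced by $T$.

Suppose that $\eta\|h_T\|_2>2\max\{\epsilon,\sigma/\sqrt k\}$, and rescale $h$ so that $\|h_T\|_2^2=k$. Then $\|h_{T^c}\|_\infty\le1$ and $\|h_{T^c}\|_1\le(1+\eta)k$, so the pair is $\eta$-critical. This is impossible. Hence

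$$\|h_T\|_2\le\frac2\eta\Big(\epsilon+\frac\sigma{\sqrt k}\Big).$$

Since $\|h_{T^c}\|_2\le\|h\|_1/\sqrt k\le2\|h_T\|_2+2\sigma/\sqrt k$, we obtain (1.2). For an efficient decoder when $k<k_0$, use the exhaustive search in the proof of Theorem 3.1. □

The matching lower bounds come from adding one constant row to a negatively spiked Gaussian matrix.

**Theorem 3.3.** *Assume Hypothesis 1.3 and fix $t\ge2$. Even for $D=I$, none of the following classes has an efficient decoder:*

(a) *normalised matrices with bounds $(\alpha,\beta)$ of order $tk$, if $t\alpha(\beta-\alpha)<\beta-1$;*

(b) *normalised matrices with $\delta_{tk}\le\delta$, if $\delta>1-\dfrac1{2t}$;*

(c) *all matrices with $\delta_{tk}\le\delta$, if $\delta>1-\dfrac2{2t+1+2\sqrt{t(t-1)}}$.*

*The condition in (c) holds whenever $\delta>1-1/(2t)-1/(32t^3)$.*

*Proof.* For (a), choose $\alpha<\alpha'<1<\beta'<\beta$ with $t\alpha'(\beta'-\alpha')<\beta'-1$. Let $m=\lceil k^{3/2}\rceil$, and let $G$ be the matrix whose rows are the samples in Hypothesis 1.3, divided by $\sqrt m$. Without knowing $T$, we can form

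$$A_0=\begin{pmatrix}G\\ \sqrt{(\beta'-1)/s}\;\mathbf 1^*\end{pmatrix},\qquad y=\begin{pmatrix}0\\ k\sqrt{(\beta'-1)/s}\end{pmatrix}.$$

In this proof, $o(1)$ refers to $k\to\infty$.

Put $w=\mathbf 1_T/\sqrt k$ and $\Gamma=I-\theta ww^*$. Then $G=G_0\Gamma^{1/2}$, where $G_0$ has independent $N(0,1/m)$ entries. If $v$ is $s$-sparse, then $\Gamma^{1/2}v$ is $(s+k)$-sparse. Since $k\log d=o(m)$, the restricted isometry constant of $G_0$ of order $s+k$ is $o(1)$ with probability $1-o(1)$ [3]. On this event, uniformly over $s$-sparse $v$,

$$\|A_0v\|_2^2=q(v)+o(1)\|v\|_2^2,\qquad q(v)=\|v\|_2^2-\theta\langle v,w\rangle^2+\frac{\beta'-1}s\langle v,\mathbf 1\rangle^2.$$

Clearly $q(v)\le\beta'\|v\|_2^2$. For the lower bound, let $v$ be supported on a set $S$ of size $s$. Put

$$e=\mathbf 1_S/\sqrt s,\qquad\phi=|S\cap T|/k,\qquad M=(1-\alpha')I+(\beta'-1)ee^*.$$

It suffices to show that $M\succeq w_Sw_S^*$, or equivalently that $M^{-1}[w_S]\le1$. Direct inversion gives

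$$M^{-1}[w_S]=\frac1{1-\alpha'}\Big(\phi-\frac{\beta'-1}{\beta'-\alpha'}\cdot\frac ks\,\phi^2\Big).$$

Since $k/s\le1/2$, this is increasing in $\phi\in[0,1]$. At $\phi=1$ it is at most $1$ exactly when $(s/k)\alpha'(\beta'-\alpha')\le\beta'-1$, which holds for large $k$. Hence $q(v)\ge\alpha'\|v\|_2^2$.

Every column of $A_0$ has norm $1+o(1)$. Let $E$ be the diagonal matrix of these norms. Form $A$ by replacing each column of $A_0E^{-1}$ with a rational unit vector within distance $d^{-2}$, found by stereographic projection. Round $y$ to the same accuracy.

For large $k$, the matrix $A$ is normalised and has bounds $(\alpha,\beta)$. The $k$-sparse vector $f=E\mathbf 1_T$ satisfies

$$\|Af-y\|_2\le\|G\mathbf 1_T\|_2+o(1)\le2\sqrt{(1-\theta)k}.$$

With probability at least $2/3-o(1)$, an efficient decoder would therefore return $\hat f$ with

$$\|\hat f-\mathbf 1_T\|_2\le\big(3C\sqrt{1-\theta}+o(1)\big)\sqrt k.$$

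The constant $C$ does not depend on $\theta$. Choose $\theta$ so close to $1$ that the right side is at most $\sqrt k/2$.

If the $k$ largest coordinates of $\hat f$ miss $j$ points of $T$, pair each missed point with a selected point outside $T$. Each pair contributes at least $1/2$ to $\|\hat f-\mathbf 1_T\|_2^2$. Thus $j\le k/2$, contradicting Hypothesis 1.3.

Part (b) is (a) with $(\alpha,\beta)=(1-\delta,1+\delta)$.

For (c), take $\beta=2$ and let $\alpha$ increase to $1-\sqrt{1-1/t}$. Then (a) applies, and $\beta/\alpha$ tends to $2t+2\sqrt{t(t-1)}$. Multiply $A$, $y$ and $\epsilon$ by a rational number close to $\sqrt{2/(\alpha+\beta)}$. The isometry constant is then at most $(\beta-\alpha)/(\beta+\alpha)$ plus an arbitrarily small error, which proves (c). The last assertion follows from $2t+1+2\sqrt{t(t-1)}\le4t-1/(4t)$. □

**Remark 3.4.**

(a) Consider normalised matrices at order $2k$, and assume Hypothesis 1.3. If $\alpha\ge1/3$, then for large $k$ the program (1.1) attains the best threshold of any polynomial-time method, namely $2\alpha(\beta-\alpha)=\beta-1$. For the symmetric constant $\delta_{2k}$, the threshold lies between $8/11$ and $3/4$. We have not determined it, because Theorem 3.1 requires large $t$.

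(b) We record the low-degree evidence for Hypothesis 1.3. By the formula for spiked Wishart models in [2], the squared norm of the degree-$2J$ truncation of the likelihood ratio is

$$\sum_{j=0}^J\binom{m/2+j-1}{j}\,\mathbb E\Big(\frac{\theta\,|T\cap T'|}{k}\Big)^{2j},$$

where $T'$ is an independent copy of $T$. Since $d=k^3$, we have $\mathbb P(|T\cap T'|\ge i)\le k^{-i}/i!$. Hence $\mathbb E|T\cap T'|^{2j}\le ek^{-1}(2j)^{2j}$ for $j\ge1$. For $1\le j\le m/2$, the $j$th term is then at most $ek^{-1}(4emj/k^2)^j$. The sum is therefore $1+O(1/k)$ for $J\le\sqrt k/40$. This supports the hypothesis but does not prove it.

(c) The thresholds are sharp over the class of all tight frames. A particular frame may permit recovery under weaker conditions.

(d) The constants $t_0$ and $C_0$ have not been optimised, and the degree of the polynomial in Theorem 3.1 is large and depends on $t$ and $\delta$. The theorem identifies the limit of polynomial-time recovery and is not intended as a practical algorithm.
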